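\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,times}
\newtheorem{proposition}{Proposition}
\newcommand{\CC}{\mathcal C}
\newcommand{\RR}{\mathcal R}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{ON MINIMAX RATES OF SEVERELY ILL-POSED\\
INSTRUMENTAL VARIABLE REGRESSION\\
WITH POSITIVITY CONSTRAINTS ON ALL DERIVATIVES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize
This note studies nonparametric instrumental variable regression on $[0,1]$ when the
regression function lies in a Sobolev ball of order $s>0$ and its derivatives of orders
$0,\dots,m$ are nonnegative. If the conditional expectation operator damps Legendre
coefficients at a geometric rate, the minimax $L^2$ risk is of order
$\{(\log n)^2\min(m,\log n)\}^{-s}$, uniformly over $2s+1<m\le\infty$. A large fixed number
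of constraints thus squares the unconstrained rate $(\log n)^{-s}$, and constraining all
derivatives cubes it. The lower bound holds for every joint density of regressor and
instrument that is positive and analytic on the closed unit square. We also obtain the rates
for other degrees of severe ill-posedness, including the truncated normal design.
\medskip

\noindent\textit{JEL Classification:} C13, C14, C26.

\noindent\textit{Keywords:} Instrumental Variable, Ill-Posed Inverse Problems, Absolute
Monotonicity, Minimax Lower Bound.
\end{abstract}
\pagebreak

\section{Introduction}

We observe $n$ independent copies of $(Y,X,Z)$, where the regressor $X$ and the instrument $Z$
take values in $[0,1]$, and we estimate the function $\varphi_0$ in the nonparametric
instrumental variable regression (NPIVR)
\begin{equation}
Y=\varphi_0(X)+U,\qquad E[U|Z]=0. \label{model}
\end{equation}
This is an ill-posed inverse problem (Newey and Powell (2003), Hall and Horowitz (2005)). When
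it is severely ill-posed, the data reveal only $N_n$ coefficients of $\varphi_0$, with $N_n$
logarithmic in $n$, and the minimax rate under smoothness of order $s$ is $N_n^{-s}$ (Chen and
Reiss (2011)). Shape constraints are a natural remedy. Chetverikov and Wilhelm (2017) obtain
fast rates in a truncated norm for monotone functions close to a constant, when the instrument
is also monotone. On the other hand, Chen and Christensen (2018) note that an unconstrained
estimator with uniformly consistent derivatives eventually satisfies any monotonicity or
convexity constraint that holds strictly. Scaillet (2016) shows that these constraints leave
the problem locally ill-posed in $L^2$. His proof ends with the observation that the same is
true under positivity of the derivatives of all orders, because the perturbations can be taken
proportional to $(1+x)^k$.

This note determines how far that observation can be strengthened. The perturbations just
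mentioned leave every Sobolev ball, so they do not tell us what the constraints achieve under
the usual smoothness assumption. We let $\varphi_0$ range over the functions in a Sobolev ball
of order $s$ with $\nabla^k\varphi_0\ge0$ for $0\le k\le m$. We assume severe ill-posedness
relative to polynomials (Assumptions 1 to 3 below). We prove that the minimax $L^2$ risk is then
of exact order
\begin{equation}
\bigl(N_n^2\,\min\{m,\,N_n,\,\log n\}\bigr)^{-s},\qquad
\text{uniformly over } 2s+1<m\le\infty. \label{main}
\end{equation}
For $1\le m\le2s+1$ we prove only the lower bound. The table gives the main cases.
\begin{center}
\small\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lccc}
\hline
Damping of degree $k$ & No constraint & Fixed $m>2s+1$ & $m=\infty$\\ \hline
$\exp(-k^\gamma)$, $\gamma\ge1$ & $(\log n)^{-s/\gamma}$ & $(\log n)^{-2s/\gamma}$
 & $(\log n)^{-3s/\gamma}$\\
$\exp(-k^\gamma)$, $0<\gamma<1$ & $(\log n)^{-s/\gamma}$ & $(\log n)^{-2s/\gamma}$
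 & $(\log n)^{-2s/\gamma-s}$\\
Truncated normal design & $\bigl(\frac{\log\log n}{\log n}\bigr)^{s}$
 & $\bigl(\frac{\log\log n}{\log n}\bigr)^{2s}$ & $\bigl(\frac{\log\log n}{\log n}\bigr)^{3s}$\\
\hline
\end{tabular}
\end{center}
The rate stays logarithmic even when all derivatives are constrained, although $\varphi_0$ is
then analytic in the unit disc. The full system of constraints nevertheless gives a faster rate
than any finite part of it. At sample size $n$, the first $\min\{N_n,\log n\}$ constraints
deliver the whole gain, up to a constant.

Functions with nonnegative derivatives of all orders are called absolutely monotone.
Reflection turns them into completely monotone functions, such as the marginal utilities of
Caball\'e and Pomansky (1996). The closest stability result for this class that we know of is
due to Brown and Grabovsky (2024). They treat a different problem, extrapolation from an
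interval, and find a power law on one side and no stability on the other. Pham Ngoc (2008) and
Gerth, Hofmann, Hofmann, and Kindermann (2021) obtain logarithmic rates for recovery from noisy
moments under smoothness assumptions. The factor $N_n^2$ in (\ref{main}) comes from the
classical endpoint resolution of polynomials; see Konovalov, Leviatan, and Maiorov (2008) for
its role in approximating multiply monotone functions of a fixed order. To our knowledge the
other factor, its saturation, and the resulting cube are new.

Section 2 constructs the functions behind the lower bound. Section 3 shows that a constrained
minimum distance estimator attains it. Section 4 gives the lower bound that remains when we
restrict only the singular values of the operator.

\section{Ill-posedness with constraints on all derivatives}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of
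$L^2=L^2(0,1)$, and $\|\cdot\|_s\ge\|\cdot\|$ for the Sobolev norm of real order $s$. We fix
$s,B,\sigma>0$ and put $r:=\lfloor s\rfloor+1$. For $m\in\{1,2,\dots,\infty\}$, let $\CC_m$ be
the cone of $\varphi\in L^2$ such that $\nabla^k\varphi\ge0$ on $(0,1)$, as a distribution, for
all integers $0\le k\le m$. The parameter sets are
\[
\Theta:=\{\varphi:\|\varphi\|_s\le B\},\qquad \Theta_m:=\Theta\cap\CC_m .
\]
We call the law of $(X,Z)$ the design. For a given design and $\Theta'\subset\Theta$, the
minimax risk is
\[
\RR_n(\Theta'):=\inf_{\hat\varphi}\,\sup E\|\hat\varphi-\varphi_0\| .
\]
The supremum runs over all laws with that design which satisfy (\ref{model}) with
$\varphi_0\in\Theta'$ and $E[U^2|Z]\le\sigma^2$. The infimum allows estimators that know the
design, but the estimator of Section 3 does not use this knowledge.

Let $(Ag)(z):=E[g(X)|Z=z]$ and $\|Ag\|_Z^2:=E[(Ag)(Z)^2]$. Let $L_k$ be the Legendre polynomial
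on $[0,1]$ with $L_k(1)=1$, so that the $p_k:=(2k+1)^{1/2}L_k$ are orthonormal. Let $\Pi_N$ be
the orthogonal projection on polynomials of degree less than $N$. We measure ill-posedness by
$\ell(N):=N^\gamma\{\log(eN)\}^\beta$, with $\gamma>0$ and $\beta\ge0$, and define $N_n$ and
$\omega_{n,m}$ by
\[
\ell(N_n)=\log n,\qquad \omega_{n,m}:=N_n^2\min\{m,N_n,\log n\}.
\]
Positive constants $c,C$ may change from line to line. They may depend on $s,B,\sigma,\ell$ and
the design, but never on $m$, $N$ or $n$. The same applies to the meaning of ``$n$ large''.
\bigskip

\noindent\textbf{Assumption 1:} \textit{The density $f_{XZ}(x,z)$ is bounded, and H\"older
continuous in $z$ uniformly in $x$. The density $f_Z$ is bounded away from zero.}
\medskip

\noindent\textbf{Assumption 2:} \textit{For all $N\ge1$ and all $g\in L^2$ with $\Pi_Ng=0$,
we have $\|Ag\|_Z\le Ce^{-c\ell(N)}\|g\|$.}
\bigskip

Assumption 2 holds if $f_{X|Z}(\cdot|z)$ is uniformly within $Ce^{-c\ell(N)}$ of polynomials of
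degree less than $N$. Polynomials approximate analytic functions at a geometric rate. Hence
every density that is positive and analytic on a neighbourhood of $[0,1]^2$ satisfies both
assumptions with $\ell(N)=N$.

We use three standard inequalities, where $\Delta_h^r$ is the forward difference of order $r$
(see e.g.\ DeVore and Lorentz (1993)):
\begin{equation}
\begin{gathered}
\|g\|_s\le C\|g\|^{1-s/r}\|g\|_r^{s/r},\qquad
\|\Delta^r_hg\|_{L^2(0,1-rh)}\le Ch^s\|g\|_s,\\
\|g-\Pi_Ng\|\le CN^{-s}\|g\|_s .
\end{gathered}\label{sob}
\end{equation}
Our building blocks are the functions
\[
K_{m,\tau}(x):=\Bigl(1-\frac{1-x}{\tau}\Bigr)_+^{m-1},\qquad 2\le m<\infty,\quad 0<\tau\le1 .
\]
They belong to $\CC_m$, and $K_{m,1}(x)=x^{m-1}$ belongs to $\CC_\infty$. For $a\ge0$ and
$0\le i\le m-1$,
\begin{equation}
\|(1-x)^a\nabla^iK_{m,\tau}\|\le C_{a,i}\,(\tau/m)^{a-i+1/2}. \label{K}
\end{equation}
Indeed, the squared norm is at most $(m/\tau)^{2i}\tau^{2a+1}\int_0^1t^{2a}(1-t)^{2(m-i-1)}dt$.
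The beta integral is at most $C_a(m-i)^{-2a-1}$, and $m-i\ge m/(i+1)$.

Proposition 1 gives pairs of constrained functions that have the same, or nearly the same,
first $N$ moments, and yet differ on an interval of length of order $1/\omega$ next to $x=1$.
With all derivatives constrained and equal moments, we get $\omega$ of order $N^3$.

\begin{proposition}
In each of the cases (i) and (ii) below there are functions $g^+,g^-$ such that, with
$g:=g^+-g^-$ and constants depending only on $s$,
\begin{equation}
g(1)=1,\qquad \|g\|\ge c\,\omega^{-1/2},\qquad \|g^\pm\|\le C\omega^{-1/2},\qquad
\|g^\pm\|_s\le C\omega^{s-1/2}. \label{pair}
\end{equation}
(i) For integers $m\ge r+1$ and $N\ge1$, and $\omega=mN^2$, we can take $g^\pm\in\CC_m$ with
$\Pi_Ng=0$.

\noindent(ii) For integers $1\le M\le N$ and $\Lambda\ge9$, and $\omega=\Lambda MN^2$, we can
take $g^\pm\in\CC_\infty$ with $\Pi_Mg=0$ and $\|\Pi_Ng\|\le(9/\Lambda)^M$.
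\end{proposition}

\noindent\textbf{Proof:} We combine the building blocks with Richardson extrapolation weights.
In case (i) put $M:=N$ and $\Lambda:=9$. In both cases let
\[
R:=\Lambda MN^2\ge9M^3,\qquad \nu_i:=\lceil R/i^2\rceil,\qquad
\mathcal N:=\{3R,2R,\nu_1,\dots,\nu_M\}.
\]
For distinct $i,l\le M$ we have $R|i^{-2}-l^{-2}|\ge R/(i^2M)\ge9$, so $\mathcal N$ has $M+2$
elements. Define
\[
w_\nu:=\prod_{\nu'\in\mathcal N\setminus\{\nu\}}\frac{\nu}{\nu-\nu'},\qquad
P(\zeta):=\prod_{k=1}^{M-1}(1+k\zeta).
\]
Lagrange interpolation at the points $1/\nu$ gives
\begin{equation}
\sum_{\nu\in\mathcal N}w_\nu\,q(1/\nu)=q(0)\quad
\text{for every polynomial $q$ of degree at most $M+1$.} \label{lag}
\end{equation}

\textit{Size of the weights.} We have $\nu_i\le Ri^{-2}(1+i^2/R)$ and
$|\nu_i-\nu_l|\ge R|i^{-2}-l^{-2}|(1-i^2M/R)$. Therefore
$\nu_i/|\nu_i-\nu_l|\le e^{3i^2M/R}\,l^2/|l^2-i^2|$. Moreover,
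\[
\prod_{l\le M,\ l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2\,(M!)^2}{(M-i)!\,(M+i)!}
=2\prod_{l=1}^i\Bigl(1-\frac i{M+l}\Bigr)\le2e^{-i^2/(2M)} .
\]
This Gaussian factor absorbs both $e^{3i^2M^2/R}\le e^{i^2/(3M)}$ and
$P(1/\nu_i)\le e^{i^2M^2/(2R)}\le e^{i^2/(18M)}$. It is here that we need $R$ to be at least of
order $M^3$. The nodes $2R$ and $3R$ contribute a further factor of at most $(\nu_i/R)^2/2$.
Hence $|w_{\nu_i}|P(1/\nu_i)\le(\nu_i/R)^2$, where $\nu_i/R\le\min\{1,2i^{-2}\}$. For
$\nu\in\{2R,3R\}$ we have $\nu_i/\nu\le\min\{1/2,i^{-2}\}$, so that
$|w_\nu|\le3\exp(2\sum_ii^{-2})$, and $P(1/\nu)\le e$. Altogether,
\begin{equation}
\sum_{\nu\in\mathcal N}|w_\nu|\,P(1/\nu)\,(\nu/R)^t\le C_t\qquad\text{for each }t\ge-1/2.
\label{weights}
\end{equation}

\textit{The functions.} With $\tau_\nu:=R/(N^2\nu)\le1$ in case (i), we set
\[
\text{(i)}\quad g:=\sum_\nu w_\nu K_{m,\tau_\nu},\qquad\qquad
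\text{(ii)}\quad g(x):=\sum_\nu w_\nu P(1/\nu)\,x^{\nu-1}.
\]
Let $g^+$ be the sum of the terms with $w_\nu>0$, and $g^-:=g^+-g$. Both lie in the required
cone, and $g(1)=1$ by (\ref{lag}). Put $\lambda:=\omega\nu/R$, which equals $m/\tau_\nu$ in case
(i) and $\nu$ in case (ii). By (\ref{K}) and (\ref{sob}), the block indexed by $\nu$ has $L^2$
norm at most $C\lambda^{-1/2}$ and Sobolev norm at most $C\lambda^{s-1/2}$. Its derivative is
bounded by $\lambda$. Since $P(1/\nu)\ge1$, (\ref{weights}) gives in both cases the two upper
bounds in (\ref{pair}), as well as $|\nabla g|\le C\omega$. Thus $g\ge1/2$ on
$[1-c/\omega,1]$, which completes (\ref{pair}).

\textit{The moments.} In case (i), $\int(1-x)^kK_{m,\tau}(x)dx$ is a constant multiple of
$\tau^{k+1}$, so (\ref{lag}) gives $\Pi_Ng=0$. In case (ii) we use the classical formula
\begin{equation}
\int_0^1x^{\nu-1}L_k(x)\,dx=\frac1\nu\prod_{l=1}^k\frac{\nu-l}{\nu+l}. \label{leg}
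\end{equation}
It yields $\langle g,L_k\rangle=\sum_\nu w_\nu\nu^{-1}\Phi_k(1/\nu)$, where
$\Phi_k(\zeta):=P(\zeta)\prod_{l=1}^k(1-l\zeta)/(1+l\zeta)$. For $k<M$, $\Phi_k$ is a polynomial
of degree $M-1$, and the sum vanishes by (\ref{lag}).

For any $k<N$, consider the circle $|\zeta|=\rho:=M/(2N^2)$. It encloses the points
$1/\nu\le2\rho/\Lambda$, and no pole of $\Phi_k$ because $N\rho\le1/2$. By the residue theorem,
\[
\langle g,L_k\rangle=-\frac1{2\pi\mathrm i}\oint_{|\zeta|=\rho}
\frac{\Phi_k(\zeta)}{\prod_{\nu\in\mathcal N}(1-\nu\zeta)}\,d\zeta .
\]
On the circle, $|\Phi_k|\le\exp(\rho M^2/2+3\rho N^2/2)\le e^M$ and
$|1-\nu\zeta|\ge\Lambda/2-1\ge\Lambda/3$. Hence $|\langle g,L_k\rangle|\le\rho(9/\Lambda)^M$.
Since $\sum_{k<N}(2k+1)=N^2$, we get $\|\Pi_Ng\|\le N\rho(9/\Lambda)^M\le(9/\Lambda)^M$. \eop

The lower bound that follows is local. It holds on shrinking neighbourhoods of any constrained
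function in the Sobolev ball of radius $B/2$, whether or not the constraints bind there.

\begin{proposition}
Under Assumptions 1 and 2, for $n$ large, all $1\le m\le\infty$, and all $\varphi_*\in\CC_m$
with $\|\varphi_*\|_s\le B/2$,
\[
\RR_n(\Theta_m)\ \ge\
\RR_n\bigl(\{\varphi\in\Theta_m:\|\varphi-\varphi_*\|\le C\omega_{n,m}^{-s}\}\bigr)
\ \ge\ c\,\omega_{n,m}^{-s}.
\]
\end{proposition}

\noindent\textbf{Proof:} Take $N:=\lceil aN_n\rceil$, with a constant $a$ so large that
$e^{-c\ell(N)}\le1/n$ in Assumption 2. If $m\le\min\{N_n,\log n\}$, we apply Proposition 1(i)
with $\max\{m,r+1\}$ in place of $m$. Otherwise we apply Proposition 1(ii) with
$M:=\min\{N,\lceil\log n\rceil\}$ and $\Lambda:=25$. In both cases $g^\pm\in\CC_m$,
$\omega\asymp\omega_{n,m}$, and $\|\Pi_Ng\|\le1/n$. Splitting $g$ into $\Pi_Ng$ and $g-\Pi_Ng$
gives $\|Ag\|_Z\le C/n$.

Let $\psi^\pm:=\eta\,\omega^{1/2-s}g^\pm$. For a small constant $\eta>0$, (\ref{pair}) shows that
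the functions $\varphi^\pm:=\varphi_*+\psi^\pm$ lie in the stated neighbourhood and that
$\|\varphi^+-\varphi^-\|\ge c\,\omega^{-s}$. Define two laws by
\[
Y=\varphi_*(X)+(A\psi^\pm)(Z)+\xi,
\]
where $\xi\sim N(0,\sigma^2/2)$ is independent of $(X,Z)$. Then $U:=Y-\varphi^\pm(X)$ satisfies
$E[U|Z]=0$, and $E[U^2|Z]\le\sigma^2/2+C\eta^2\le\sigma^2$ for small $\eta$. The
Kullback--Leibler divergence between the laws of the two samples is
$n\|A(\psi^+-\psi^-)\|_Z^2/\sigma^2\le C\omega/n$, which tends to zero uniformly in $m$.
Le Cam's two-point bound (Tsybakov (2009), Theorem 2.2) gives the result. \eop

\section{Attainment of the lower bound}

The main step is a stability inequality in which the dependence on $m$ is explicit. We need the
factor in front of $\|\Pi_Ng\|$ to be free of $N$ and only exponential in $m$, so that we can use
a number of constraints proportional to $\log n$.

\begin{proposition}
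There are $c_0,C>0$, depending only on $s$ and $B$, such that for all integers $m,N$ with
$2s+1<m\le c_0N$ and every difference $g$ of two elements of $\Theta_m$,
\[
\|g\|\le C^m\|\Pi_Ng\|+C(mN^2)^{-s}.
\]
\end{proposition}

\noindent\textbf{Proof:} We write $g$ as a mixture of the functions $K_\tau:=K_{m,\tau}$. The wide
ones are close to polynomials in $x$. We approximate the narrow ones by polynomials in $\tau$
instead. Put
\[
j:=\min\{m-1,\lfloor4s\rfloor+1\},\qquad J:=\Bigl\lfloor\frac N{(j+3)m}\Bigr\rfloor,\qquad
D:=mJ,\qquad \varepsilon:=(mD^2)^{-s}.
\]
Then $j>2s$, $m^{2s-j/2}\le C$, and $r\le m-1$. By taking $c_0$ small we can make $J$ exceed any
given constant. In particular $J\ge4$, $D\asymp N$, and $\varepsilon\asymp(mN^2)^{-s}$.
\medskip

\textit{Step 1: the mixing measure.} Let $\varphi\in\Theta_m$. Its derivatives of order less than
$m$ are nonnegative and nondecreasing, so they have finite limits at $0$. Taylor's formula
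gives, as in Williamson (1956),
\begin{equation}
\varphi(x)=\sum_{k<m}a_kx^k+\int_{(0,1)}K_\tau(x)\,d\mu(\tau),\qquad a_k\ge0,\quad\mu\ge0.
\label{rep}
\end{equation}
Integrating in $x$ gives $\sum_ka_k\le mB$. Let $0<u\le1$ and $h:=u/\{4m(r+1)\}$. For
$\tau\in[u/2,u]$ we have $\nabla^rK_\tau\ge c(m/u)^r$ on $(1-(r+1)h,1)$, because
$(1-x)/\tau\le1/(2m)$ there. All terms of (\ref{rep}) have nonnegative differences of order $r$.
Hence $\Delta_h^r\varphi\ge c\,\mu([u/2,u])$ on $(1-(r+1)h,1-rh)$, and (\ref{sob}) gives
\[
\mu([u/2,u])\le C(u/m)^{s-1/2}.
\]
From now on, $a_k$ and $\mu$ denote the signed coefficients and measure which represent $g$.
Summing over dyadic $u$, and using $0<s<j/2$, we obtain $\sum_k|a_k|\le2mB$ and
\begin{equation}
\int(\tau/m)^{1/2}\min\{1,(v/\tau)^{j/2}\}\,d|\mu|(\tau)\le C(v/m)^s,\qquad0<v\le1. \label{mass}
\end{equation}
In particular $\int\|K_\tau\|\,d|\mu|<\infty$, which justifies the $L^2$-valued integrals below.

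Write $\tau=\sin^2(\theta/2)$ with $|\theta|\le\pi$, so that
$|\theta|/\pi\le\tau^{1/2}\le|\theta|/2$. Fix a smooth even function $\chi$ with values in
$[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. We split $g=g_1+g_2$, where
$g_1:=\int\chi(J\theta)K_\tau\,d\mu(\tau)$.
\medskip

\textit{Step 2: the wide components.} The derivatives $\nabla^jp_k$, $k\ge j$, are orthogonal for
the weight $\{x(1-x)\}^j$, with squared norms $(k+j)!/(k-j)!$. Bessel's inequality for this
system and (\ref{K}) give
\[
\|K_\tau-\Pi_NK_\tau\|\le CN^{-j}\|(1-x)^{j/2}\nabla^jK_\tau\|
\le Cm^{-j/2}(\tau/m)^{1/2}(J^2\tau)^{-j/2}.
\]
Apart from a polynomial of degree less than $N$, the function $g_2$ involves only
$\tau\ge(\pi J)^{-2}$. By (\ref{mass}) with $v=(\pi J)^{-2}$,
\begin{equation}
\|g_2-\Pi_Ng_2\|\le Cm^{-j/2}(mJ^2)^{-s}=Cm^{2s-j/2}\varepsilon\le C\varepsilon. \label{wide}
\end{equation}

\textit{Step 3: the narrow components.} Let $F(\theta):=\chi(J\theta)K_\tau$ and $F(0):=0$,
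extended with period $2\pi$. This is an even function with values in $L^2$. Since
$\tau\partial_\tau K_\tau=(1-x)\nabla K_\tau$, (\ref{K}) gives
$\|\partial_\tau^iK_\tau\|\le Cm^{-1/2}\tau^{1/2-i}$ for $i\le j$. By the chain rule,
\[
\|F^{(i)}(\theta)\|\le Cm^{-1/2}|\theta|^{1-i},\qquad 0<|\theta|\le\pi,\quad 0\le i\le j.
\]
Thus $F$ has Lipschitz constant $Cm^{-1/2}$, and $\|F(\theta)\|\le C/J$. Moreover,
\begin{equation}
\|\Delta_u^jF(\theta)\|\le Cm^{-1/2}|u|^j|\theta|^{1-j}. \label{diff}
\end{equation}
This follows from the bound on $F^{(j)}$ if $|u|\le|\theta|/(2j)$, and from the Lipschitz bound
otherwise.

We use Stechkin's proof of Jackson's theorem (see DeVore and Lorentz (1993), Chapter 7), with an
extra factor in the kernel to make its tails small. Let
\[
e_d(u):=\frac{\sin(du/2)}{d\sin(u/2)},\qquad G:=e_D^{2j+2}\,e_J^{4m}.
\]
On $[-\pi,\pi]$ we have $|e_d(u)|\le\min\{1,\pi/(d|u|)\}$. The function $G$ is an even
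trigonometric polynomial of degree at most $(j+3)D\le N$, with $0\le G\le G(0)=1$. Bernstein's
inequality gives $|G'|\le CD$, so $\int G\ge c/D$, all integrals in $u$ being over $[-\pi,\pi]$.
The density $\bar G:=G/\int G$ therefore satisfies $\int|u|^i\bar G\le CD^{-i}$ for $i\le j$.
Define
\[
S_0(\theta):=\sum_{k=1}^j(-1)^{k+1}\binom jk\int F(\theta+ku)\bar G(u)\,du,\qquad
S:=S_0-S_0(0)G .
\]
The Fourier coefficients of $S_0$ vanish beyond the degree of $G$. So $S$ is an even
trigonometric polynomial, and we regard it as a polynomial $S(\tau)$ of degree at most $(j+3)D$,
with coefficients in $L^2$ and $S(0)=0$.

We have $F-S_0=(-1)^j\int\Delta_u^jF\,\bar G(u)du$. By (\ref{diff}), its norm is at most
$Cm^{-1/2}|\theta|(D|\theta|)^{-j}$. Since $\|S_0(0)\|\le Cm^{-1/2}/D$, the same bound holds for
$S_0(0)G(\theta)$ when $D|\theta|\ge1$. For $D|\theta|\le1$ we use that $F-S$ vanishes at $0$ and
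has Lipschitz constant $Cm^{-1/2}$ in $\theta$. Thus
$\|F(\theta)-S(\tau)\|\le C(\tau/m)^{1/2}\min\{1,(D^2\tau)^{-j/2}\}$, and (\ref{mass}) with
$v=D^{-2}$ gives
\begin{equation}
\Bigl\|g_1-\int S\,d\mu\Bigr\|\le C\varepsilon. \label{narrow}
\end{equation}

We also have the decay estimate
\begin{equation}
\|S(\tau)\|\le C^mJ^{-1}(1+J^2\tau)^{-2m},\qquad0\le\tau\le1. \label{decay}
\end{equation}
For $|\theta|\le4/J$ it follows from $\|F\|\le C/J$. For $4/J\le|\theta|\le\pi$, the term
$F(\theta+ku)$ vanishes unless $|u|\ge|\theta|/(2j)$. For such $u$ we have
$e_J(u)^{4m}\le\{2\pi j/(J|\theta|)\}^{4m}$, and this also bounds $G(\theta)$. It remains to use
$\int e_D^{2j+2}\le C\int G$ and $J^2\theta^2\ge1+J^2\tau$.
\medskip

\textit{Step 4: recovery from the moments.} The polynomial $(1+J^2\zeta)^{2m}S(\zeta)$ has degree
at most $(j+5)mJ$, and by (\ref{decay}) its norm is at most $C^m/J$ on $[0,1]$. Bernstein's ellipse
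inequality implies that a polynomial of degree $d$ bounded by $1$ on $[0,1]$ is bounded by
$\exp(Cd\rho^{1/2})$ within complex distance $\rho\le1$ of $[0,1]$. This extends to
$L^2$-valued polynomials by taking scalar products. With $\rho:=1/(2J^2)$, the loss is a factor
$C^m$.

For $\tau\in[0,1]$ and $|\zeta-\tau|\le\rho$ we have $|1+J^2\zeta|\ge(1+J^2\tau)/2$ and
$|\zeta|\le J^{-2}(1+J^2\tau)$. Cauchy's estimates for $V(\zeta):=\zeta^{m-1}S(\zeta)$ then give
\begin{equation}
\|V^{(i)}(\tau)\|/i!\le C^mJ^{2(i-m)+1}(1+J^2\tau)^{-m-1},\qquad0\le i\le m. \label{cauchy}
\end{equation}
Let $W:=V^{(m)}/(m-1)!$. This polynomial has degree less than $N$, and
$\int_0^1\|W(t)\|^2dt\le C^m$ by (\ref{cauchy}). Since $V$ has a zero of order at least $m$ at the
origin, Taylor's formula gives
\[
\int_0^1K_\tau(1-t)W(t)\,dt=S(\tau),\qquad
\int_0^1(1-t)^kW(t)\,dt=\frac{k!\,V^{(m-1-k)}(1)}{(m-1)!}\quad(k<m).
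\]
Inserting the representation of $g$, we find
\[
\int_0^1g(1-t)W(t)\,dt=\int S\,d\mu+\sum_{k<m}a_k\frac{k!\,V^{(m-1-k)}(1)}{(m-1)!}.
\]
On the left we may replace $g$ by $\Pi_Ng$, so that side has norm at most $C^m\|\Pi_Ng\|$. By
(\ref{cauchy}) and $k!\,(m-1-k)!\le(m-1)!$, the last sum has norm at most $C_1^mJ^{-2m}$, where
$C_1$ depends only on $s$ and $B$. We choose $c_0$ so that $J\ge2C_1$. This norm is then at most
$2^{-m}J^{-2s}\le C(m^3J^2)^{-s}=C\varepsilon$. With (\ref{narrow}), we get
$\|g_1\|\le C^m\|\Pi_Ng\|+C\varepsilon$. The result follows from (\ref{wide}) and
$\|g\|\le\|\Pi_Ng\|+\|g_1\|+\|g_2-\Pi_Ng_2\|$. \eop

To pass from moments to the NPIVR model we need a converse of Assumption 2.
\bigskip

\noindent\textbf{Assumption 3:} \textit{For all $N\ge1$ and all $g\in L^2$, we have
$\|\Pi_Ng\|\le Ce^{C\ell(N)}\|Ag\|_Z+Ce^{-c\ell(N)}\|g\|$.}
\bigskip

Assumption 3 implies that $A$ is injective. For every $\ell$, Assumptions 1 to 3 hold for the
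density $1+\eta\sum_{k\ge1}e^{-\ell(k)}p_k(x)p_k(z)$ with $\eta>0$ small, since then
$Ap_k=\eta e^{-\ell(k)}p_k$ for $k\ge1$. The assumptions do not require the singular functions to
be polynomials, as the normal example below shows.

We divide $[0,1]$ into $d_n:=\lceil n^{1/4}\rceil$ intervals $I_l$ of equal length, and write
$\bar\varphi$ for the function obtained by averaging $\varphi$ on each of them. The estimator
$\hat\varphi$ is a measurable minimiser, over the compact set $\Theta_m\subset L^2$, of the
minimum distance criterion
\[
Q_n(\varphi):=d_n\sum_{l=1}^{d_n}
\Bigl(\frac1n\sum_{i=1}^n\{Y_i-\bar\varphi(X_i)\}1\{Z_i\in I_l\}\Bigr)^2 .
\]
It uses $s$, $B$ and $m$, but neither the design nor $\ell$.

\begin{proposition}
Under Assumptions 1 to 3, for $n$ large and all $m$ with $2s+1<m\le\infty$,
\[
c\,\omega_{n,m}^{-s}\le\RR_n(\Theta_m)\le C\omega_{n,m}^{-s},
\]
and $\hat\varphi$ attains the upper bound. If $s>1/2$, the minimax risk over $\Theta_m$ in the
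supremum norm is of order $\omega_{n,m}^{1/2-s}$. Without shape constraints,
$\RR_n(\Theta)\asymp N_n^{-s}$.
\end{proposition}

\noindent\textbf{Proof:} The lower bound is Proposition 2. For the upper bound, let
$T\varphi:=f_Z\,A\varphi$ be the integral operator with kernel $f_{XZ}$. We have
$Q_n(\varphi)=\|\hat b-\hat T\varphi\|^2$, where the kernel of $\hat T$ is the histogram of the
$(X_i,Z_i)$, and $\hat b:=d_nn^{-1}\sum_iY_i1\{Z_i\in I_l\}$ on $I_l$. The integrated variances of
this histogram and of $\hat b$ are at most $d_n^2/n$ and $d_nE[Y^2]/n$. The means of
$\hat T\varphi$ and $\hat b$ are $\overline{T\bar\varphi}$ and $\overline{T\varphi_0}$. On
$\Theta$ we have $\|\varphi-\bar\varphi\|\le Cd_n^{-\min\{s,1\}}$, and the functions $T\varphi$
are uniformly H\"older continuous. Hence, for some $\kappa>0$,
\[
E\sup_{\varphi\in\Theta}\bigl|Q_n(\varphi)^{1/2}-\|T(\varphi-\varphi_0)\|\bigr|\le Cn^{-\kappa}.
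\]
Since $Q_n(\hat\varphi)\le Q_n(\varphi_0)$ and $f_Z$ is bounded away from zero, the error
$g:=\hat\varphi-\varphi_0$ satisfies
\begin{equation}
E\|Ag\|_Z\le Cn^{-\kappa}. \label{weak}
\end{equation}
Take $N:=\lfloor\eta N_n\rfloor$ with $\eta>0$ small. Then
$c\log n\le\ell(N)\le\eta^\gamma\log n$, and Assumption 3 gives $E\|\Pi_Ng\|\le Cn^{-\kappa'}$ for
some $\kappa'>0$. We apply Proposition 3 at the order
\[
m':=\min\bigl\{m,\lfloor\eta'\min\{N_n,\log n\}\rfloor\bigr\},
\]
which is allowed because $\Theta_m\subset\Theta_{m'}$. For $\eta'$ small and $n$ large, we have
$2s+1<m'\le c_0N$ and $C^{m'}\le n^{\kappa'/2}$. Thus
$E\|g\|\le Cn^{-\kappa'/2}+C(m'N^2)^{-s}\le C\omega_{n,m}^{-s}$.

In the supremum norm, the upper bound follows from
$\sup|g|\le C\|g\|^{1-1/(2s)}\|g\|_s^{1/(2s)}$ and Jensen's inequality. The lower bound holds
because the two functions in the proof of Proposition 2 differ by $\eta\,\omega^{1/2-s}$ at
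$x=1$.

The unconstrained rate is standard. For the upper bound we minimise over $\Theta$ and use the last
inequality of (\ref{sob}) in place of Proposition 3. For the lower bound, take $N$ as in the proof
of Proposition 2. Some combination $g$ of $N+1$ disjoint translates of a smooth bump of width
$1/(N+1)$ has $\Pi_Ng=0$ and $\|g\|=1$. It satisfies $\|g\|_s\le CN^s$ by (\ref{sob}), and we test
$0$ against $\eta N^{-s}g$. \eop

The rate for $m=\infty$ is out of reach of polynomial sieves of the usual dimension $O(N_n)$.
Indeed, for $\nu=4N^2$, (\ref{leg}) gives $\|\Pi_Nx^{\nu-1}\|^2\le1/(4\nu)$, while
$\|x^{\nu-1}\|^2\ge1/(2\nu)$. So $c\,\nu^{1/2-s}x^{\nu-1}\in\Theta_\infty$ is at distance at least
$cN^{-2s}$ from all polynomials of degree less than $N$.
\bigskip

\noindent\textbf{Example:} Let $(X,Z)$ be a nondegenerate bivariate normal vector with nonzero
correlation, conditioned to lie in $[0,1]^2$. Then $f_{XZ}(x,z)=u(x)v(z)e^{\alpha xz}$, where
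$\alpha\ne0$ and $u,v$ are exponentials of quadratics. Assumption 1 is clear. We check the other
two with $\ell(N)=N\log(eN)$, for which $N_n\asymp\log n/\log\log n$.

By Cauchy's estimates, an entire function bounded by $C\exp(C|\zeta|^2)$ differs on $[0,1]$ from
the first $N$ terms of its Taylor series by at most $C^NN^{-N/2}\le Ce^{-c\ell(N)}$. Applied to
$u(x)e^{\alpha xz}$, this gives Assumption 2.

Next let $\|g\|=1$, $\delta:=\|Ag\|_Z$, and $y_k:=\int g(x)u(x)x^kdx$. The series
$\sum_k\alpha^ky_kz^k/k!$ equals $f_ZAg/v$. Its first $4N$ terms therefore form a polynomial of
norm at most $C\delta+C^N/(4N)!$. The coefficients of a polynomial of degree less than $d$ are at
most $C^d$ times its $L^2$ norm, as its Legendre expansion shows. Hence
\[
|y_k|\le C^N(2N)!\,\{\delta+1/(4N)!\},\qquad k\le2N.
\]
Let $p$ have degree less than $N$ and norm one, and let $q$ consist of the first $N$ Taylor terms
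of $1/u$. Then $|\langle g,p\rangle-\langle gu,pq\rangle|\le C^NN^{-N/2}$. The polynomial $pq$ has
degree less than $2N$ and coefficients at most $C^N$. Taking the supremum over $p$ gives
$\|\Pi_Ng\|\le C^N\{(2N)!\,\delta+N^{-N/2}\}$, which implies Assumption 3.

\section{Ill-posedness for general operators}

Assumption 2 cannot be replaced in Proposition 2 by a condition on the singular values
$\lambda_0\ge\lambda_1\ge\cdots$ of $A$. A design whose singular functions concentrate near $x=1$
can do better. Proposition 5 shows by how much. With geometric decay, the best possible rate is
$\exp(-c\sqrt{\log n})$, up to the value of $c$. Whenever $\gamma>1/2$, no such design gives a
polynomial rate.

\begin{proposition}
(i) If Assumption 1 holds and $\lambda_k\le Ce^{-c\ell(k)}$ for $k\ge1$, then
$\RR_n(\Theta_\infty)\ge\exp(-CN_n^{1/2})$ for $n$ large.

\noindent(ii) If $\gamma>1/2$, there is a design satisfying Assumption 1, with $A$ injective and
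$\lambda_k\asymp e^{-\ell(k)}$, for which $\RR_n(\Theta_\infty)\le\exp(-cN_n^{1/2})$ for $n$
large.
\end{proposition}

\noindent\textbf{Proof:} Both parts use geometric spacing, as in the root-exponential
approximation results of Newman (1964) and DeVore and Scherer (1980).

(i) Take $N\asymp N_n$ with $\lambda_N\le1/n$, and let $q:=1+N^{-1/2}$. Put $k_0:=0$, and let
$k_{i+1}$ be the least integer with $k_{i+1}+1/2\ge q(k_i+1/2)$. Then $k_N\le\exp(CN^{1/2})$.
Some $g=\sum_{i=0}^Na_ix^{k_i}$ of norm one is orthogonal to the first $N$ right singular
functions, so that $\|Ag\|_Z\le1/n$. By the M\"untz distance formula (DeVore and Lorentz (1993),
Chapter 11), the distance from $x^{k_i}$ to the span of the other $N$ monomials is
\[
(2k_i+1)^{-1/2}\prod_{l\ne i}\frac{|k_i-k_l|}{k_i+k_l+1}
\ge(2k_N+1)^{-1/2}\prod_{d\ge1}\tanh^2\Bigl(\frac{d\log q}2\Bigr)\ge\exp(-CN^{1/2}).
\]
The last step uses that $-\log\tanh$ is decreasing and integrable on $(0,\infty)$. Hence
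$|a_i|\le\exp(CN^{1/2})$. Separating the coefficients by sign gives $g=g^+-g^-$, with
$g^\pm\in\CC_\infty$ and $\|g^\pm\|_s\le\exp(C_2N^{1/2})$ for a constant $C_2$. We conclude as in
Proposition 2, with $\varphi_*=0$ and $\psi^\pm:=\eta\exp(-C_2N^{1/2})g^\pm$.

(ii) Let $\mathcal V_d$ be the space of piecewise polynomials of degree less than $d$ with
breakpoints $1-2^{-i}$, $1\le i<d$. These spaces are nested, have dimension $d^2$, and have dense
union. Take an orthonormal basis $b_0=1,b_1,\dots$ of $L^2$ whose first $d^2$ elements span
$\mathcal V_d$. A unit vector of $\mathcal V_d$ is bounded by $d2^{d/2}$, so
$\sup|b_k|\le\exp(Ck^{1/2})$. For $\gamma>1/2$ and small $\eta>0$,
\[
f_{XZ}(x,z):=1+\eta\sum_{k\ge1}e^{-\ell(k)}b_k(x)p_k(z)
\]
is thus a density with uniform marginals which satisfies Assumption 1. We have $Ab_0=p_0$ and
$Ab_k=\eta e^{-\ell(k)}p_k$ for $k\ge1$.

By Bernstein's theorem on absolutely monotone functions, each $\varphi\in\Theta_\infty$ is the sum
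on $[0,1)$ of a power series with nonnegative coefficients. Hence
$|\varphi(\zeta)|\le\varphi(|\zeta|)\le B(1-|\zeta|)^{-1/2}$ for $|\zeta|<1$. On
$[1-2^{-i},1-2^{-i-1}]$, we apply Cauchy's estimates on the disc of radius $2^{-i-1}$ around the
midpoint. They show that the first $d$ Taylor terms leave an $L^2$ error of at most $C2^{-d}$. On
the last interval $[1-2^{1-d},1]$, Whitney's inequality and (\ref{sob}) give a polynomial of
degree less than $r$ with error at most $C2^{-ds}$. So $\varphi$ is within $Ce^{-cd}$ of
$\mathcal V_d$, and $g:=\hat\varphi-\varphi_0$ satisfies
\[
\|g\|\le Ce^{\ell(d^2)}\|Ag\|_Z+Ce^{-cd}.
\]
The bound (\ref{weak}) uses only Assumption 1. We apply it and take
$d:=\lfloor\eta'N_n^{1/2}\rfloor$ with $\eta'>0$ small. \eop

\section*{References}
\small
\begin{description}\itemsep0pt
\item Brown, H. J., and Y. Grabovsky (2024): ``On feasibility of extrapolation of completely
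monotone functions,'' arXiv:2401.15178.
\item Caball\'e, J., and A. Pomansky (1996): ``Mixed risk aversion,'' \textit{Journal of Economic
Theory}, 71.
\item Chen, X., and T. Christensen (2018): ``Optimal sup-norm rates and uniform inference on
nonlinear functionals of nonparametric IV regression,'' \textit{Quantitative Economics}, 9.
\item Chen, X., and M. Reiss (2011): ``On rate optimality for ill-posed inverse problems in
econometrics,'' \textit{Econometric Theory}, 27.
\item Chetverikov, D., and D. Wilhelm (2017): ``Nonparametric instrumental variable estimation
under monotonicity,'' \textit{Econometrica}, 85.
\item DeVore, R., and G. Lorentz (1993): \textit{Constructive Approximation}, Springer.
\item DeVore, R., and K. Scherer (1980): ``Variable knot, variable degree spline approximation to
$x^\beta$,'' in \textit{Quantitative Approximation}, Academic Press.
\item Gerth, D., B. Hofmann, C. Hofmann, and S. Kindermann (2021): ``The Hausdorff moment problem
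in the light of ill-posedness of type I,'' arXiv:2104.06029.
\item Hall, P., and J. Horowitz (2005): ``Nonparametric methods for inference in the presence of
instrumental variables,'' \textit{Annals of Statistics}, 33.
\item Konovalov, V., D. Leviatan, and V. Maiorov (2008): ``Approximation by polynomials and ridge
functions of classes of $s$-monotone radial functions,'' \textit{Journal of Approximation
Theory}, 152.
\item Newey, W., and J. Powell (2003): ``Instrumental variable estimation of nonparametric
models,'' \textit{Econometrica}, 71.
\item Newman, D. J. (1964): ``Rational approximation to $|x|$,'' \textit{Michigan Mathematical
Journal}, 11.
\item Pham Ngoc, T. M. (2008): ``A statistical minimax approach to the Hausdorff moment
problem,'' \textit{Inverse Problems}, 24; arXiv:0705.1235.
\item Scaillet, O. (2016): ``On ill-posedness of nonparametric instrumental variable regression
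with convexity constraints,'' arXiv:1612.04969.
\item Tsybakov, A. (2009): \textit{Introduction to Nonparametric Estimation}, Springer.
\item Williamson, R. E. (1956): ``Multiply monotone functions and their Laplace transforms,''
\textit{Duke Mathematical Journal}, 23.
\end{description}

\end{document}
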